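# Kantorovich Duality in Transportation Problems with Infinite Total Supply and Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kantorovich duality identifies the optimal cost of a transportation problem with the value of its dual problem over integrable prices. It can fail when the total supply is infinite, and we determine the costs for which it survives. Let $c\ge 0$ be a cost on a product of Polish spaces which is either lower semicontinuous, or Borel and finite-valued. Then the two values agree in $[0,\infty]$ for all $\sigma$-finite supplies and demands if and only if $c$ contains no *bad staircase*, an explicit countable configuration. For a positive power of a complete separable metric, this means that closed bounded sets are compact.

For the same classes of costs, with or without bad staircases, the dual value is shown to be the value of a transportation problem with a reservoir at infinity. Hence every duality gap is an instance of the "more for less"-paradox: by shipping more, one can bring the cost down to the dual value, up to an arbitrarily small error.

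**Keywords:** infinite transportation problem - Kantorovich duality - $\sigma$-finite measures - duality gap - transportation paradox

## 1 Introduction

Let $X$ and $Y$ be Polish spaces of sources and sinks, and let $c:X\times Y\to[0,\infty]$ be a Borel function, the *cost*. Supply and demand are $\sigma$-finite Borel measures $\mu$ on $X$ and $\nu$ on $Y$. A *plan* is a Borel measure $\pi$ on $X\times Y$ with marginals $\pi_X=\mu$ and $\pi_Y=\nu$. We put $\mathrm{cost}(\pi)=\int c\,d\pi$ and

$$\mathrm{TP}(c,\mu,\nu)=\inf\{\mathrm{cost}(\pi):\pi\text{ is a plan}\},$$

with the conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$. For $X=Y=\mathbb N$ this is the problem with infinite-dimensional supply and demand vectors studied by Althoefer and Schaefer [3].

A *dual pair* consists of bounded Borel functions $u$ on $X$ and $v$ on $Y$ with $u(x)+v(y)\le c(x,y)$ for all $x,y$. The dual value is

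$$\mathrm{DP}(c,\mu,\nu)=\sup\Big\{\int u\,d\mu+\int v\,d\nu:\ (u,v)\text{ is a dual pair},\ u\in L^1(\mu),\ v\in L^1(\nu)\Big\}.$$

Unbounded integrable functions would give the same value, because cutting off both functions at $\pm M$ preserves the constraint. Always $0\le\mathrm{DP}\le\mathrm{TP}$. Strict inequality is a *duality gap*. For finite total supply the basic result is the following.

**Theorem 1.1** (Kellerer [13]; Beiglböck, Schachermayer [5]) *Let $\mu,\nu$ be probability measures. Then $\mathrm{TP}(c,\mu,\nu)=\mathrm{DP}(c,\mu,\nu)$ if $c$ is lower semicontinuous, and also if $c$ is finite-valued and some plan has finite cost.*

Call $c$ *regular* if $\mathrm{TP}=\mathrm{DP}$ for all probability measures. The equality then holds for all finite measures: by scaling if the totals agree, and because both sides are infinite otherwise. Lower semicontinuous costs, including all countable cost matrices, are regular by Theorem 1.1. So are bounded Borel costs. General Borel costs with infinite values need not be regular [4]. Call $c$ *immune against duality gaps* if $\mathrm{TP}=\mathrm{DP}$ for all $\sigma$-finite measures.

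The model for our question is the "more for less"-paradox, in which larger supplies and demands lower the optimal cost. Deineko, Klinz, and Woeginger [6] proved that a finite matrix is immune against this paradox exactly when it has no *bad quadruple*, that is, no $x,x',y,y'$ with $c(x,y')+c(x',y)<c(x,y)$. Althoefer and Schaefer [3] extended this to countable matrices, and found that with infinite total supply it holds for infima but not for minima. We ask which configuration must be forbidden for duality itself to survive infinite total supply.

Several results are close to this question. Kortanek and Yamasaki [14] developed a duality theory for countable transportation problems. Akian, Gaubert, and Kolokoltsov [2] treated countable assignment problems under a tightness condition on the matrix. Aharoni, Berger, Georgakopoulos, and Sprüssel [1] used potentials to find matchings which no finite exchange improves. Figalli and Gigli [8] introduced transport with an unlimited reservoir on the boundary of a domain. Following them, Guillen, Mou, and Święch [9] proved duality for Lévy measures on $\mathbb R^m$, with cost $|x-y|^q$, $1\le q\le2$, and a reservoir at the origin. We know of no earlier necessary and sufficient condition on the cost.

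A point $x_0\in X$ and pairs $(x_k,y_k)$, $k\ge1$, form a **bad staircase** if

$$\sup_{k\ge1}c(x_0,y_k)<\infty,\qquad \lim_{k\to\infty}c(x_k,y_k)=0,\qquad \inf_{1\le k<l}c(x_k,y_l)>0. \tag{1.1}$$

The configuration with the roles of $X$ and $Y$ exchanged is also called a bad staircase.

Our main result, Theorem 3.1, is that *a Borel cost is immune against duality gaps if and only if it is regular and contains no bad staircase.* Section 2 turns every bad staircase into a counter-example. Section 3.1 proves the converse, by way of a formula for the dual value of any regular cost. Section 3.2 shows that all finite-valued Borel costs are regular. Sections 3.3 and 3.4 give applications to metric costs, to plans with prescribed support, and to the "more for less"-paradox. Section 4 collects some remarks.

## 2 A Counter-Example in Every Bad Staircase

The construction is a weighted form of the familiar example in which one infinite set defeats the marriage theorem (see Hall [10]).

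**Proposition 2.1** *If $c$ contains a bad staircase, then there are counting measures $\mu,\nu$ on countably infinite sets with $\mathrm{DP}(c,\mu,\nu)<\infty=\mathrm{TP}(c,\mu,\nu)$.*

**Proof:**
By symmetry we may assume (1.1). Fix real numbers $L$ and $\eta>0$ with $c(x_0,y_k)\le L$ and $c(x_k,y_l)\ge\eta$ for $1\le k<l$. Pass to a subsequence with $\sum_k c(x_k,y_k)<\eta$. Then $x_1,x_2,\dots$ are distinct, and so are $y_1,y_2,\dots$. After deleting at most one pair, all $x_k$ with $k\ge1$ differ from $x_0$. Give supply 1 to each of $x_0,x_1,\dots$ and demand 1 to each of $y_1,y_2,\dots$.

An integrable dual pair has $v(y_k)\to0$, and therefore $u(x_0)\le L$. Its value is

$$u(x_0)+\sum_{k\ge1}\big(u(x_k)+v(y_k)\big)\le L+\eta .$$

Now let a plan ship $\pi_{kl}$ from $x_k$ to $y_l$. For every $n$, the sources $x_0,\dots,x_n$ send at least one unit to sinks $y_l$ with $l>n$. Hence

$$1\le\sum_{l>n}\pi_{0l}+\frac1\eta\sum_{l>n}\sum_{k\ge1}c(x_k,y_l)\,\pi_{kl}.$$

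If the plan had finite cost, both terms would tend to 0 as $n\to\infty$. ■

Two examples:

- The matrix with $c_{ii}=0$ and $c_{ij}=1$ for $i\ne j$ contains a bad staircase. So boundedness of the cost does not prevent a gap.

- Gaps also occur at finite cost. Take an infinite-dimensional separable Banach space and $c(x,y)=\|x-y\|^q$ with $q>0$. Choose unit vectors $z_1,z_2,\dots$ at mutual distances at least $\frac12$, and a vector $w$ of norm $L\ge3$. Let $\kappa$ be the counting measure on the points $z_k$ and $w+z_k$, and put $\mu=\delta_0+\kappa$, $\nu=\delta_w+\kappa$. As above, an integrable dual pair has $u(0)\le1$ and $v(w)\le1$, so $\mathrm{DP}\le2$.

  A plan of finite cost has finite mass off the diagonal. We may therefore add the balance equations over $\{0,z_1,z_2,\dots\}$, and find that at least one unit leaves this set. Thus $(L-2)^q\le\mathrm{TP}\le L^q$, which gives a gap for large $L$.

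## 3 Immunity against Duality Gaps

### 3.1 Infinite Total Supply

**Theorem 3.1** *Let $X,Y$ be Polish spaces and let $c:X\times Y\to[0,\infty]$ be Borel. The equality*

$$\mathrm{TP}(c,\mu,\nu)=\mathrm{DP}(c,\mu,\nu)$$

*holds for all $\sigma$-finite Borel measures $\mu,\nu$ if and only if $c$ is regular and contains no bad staircase.*

The proof rests on a second theorem, which identifies the quantity that the dual problem actually computes. To state it, fix $\mu$ and $\nu$. For a Borel set $F\subseteq Y$ with $\nu(F)<\infty$ let

$$\alpha_F(x)=\inf_{y\notin F}c(x,y).$$

The sets $\{\alpha_F<t\}$ are analytic, so $\alpha_F$ is universally measurable [11]. It increases with $F$.

Let $\tilde\mu$ be a finite measure with the same null sets as $\mu$. Choose Borel sets $Y_1\subseteq Y_2\subseteq\cdots$ of finite $\nu$-measure, with union $Y$, along which $\int\arctan\alpha_F\,d\tilde\mu$ tends to its supremum. For any $F$ the sets $Y_n\cup F$ give the same limit, so $\alpha_F\le\lim_n\alpha_{Y_n}$ almost everywhere.

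Outside one Borel $\mu$-null set, all the functions $\alpha_{Y_n}$ are Borel. Put $\alpha_n=\min(n,\alpha_{Y_n})$ there, and $\alpha_n=0$ on the null set. The $\alpha_n$ are bounded Borel functions which increase to a function $\alpha$, and

$$c(x,y)\ge\alpha_n(x)\quad\text{for all }x\in X,\ y\notin Y_n, \tag{3.1}$$

$$\inf_{y\notin F}c(x,y)\le\alpha(x)\quad\text{for $\mu$-almost all }x,\text{ whenever }\nu(F)<\infty. \tag{3.2}$$

Define sets $X_n\uparrow X$ and functions $\beta_n\uparrow\beta$ on $Y$ symmetrically.

One may read $\alpha(x)$ as the price for sending a unit from $x$ to a reservoir at infinity, and $\beta(y)$ as the price for obtaining a unit from there. A *partial plan* is a measure $\pi$ with $\pi_X\le\mu$ and $\pi_Y\le\nu$. Its *relaxed cost* is

$$\mathrm{rel}(\pi)=\mathrm{cost}(\pi)+\int\alpha\,d(\mu-\pi_X)+\int\beta\,d(\nu-\pi_Y).$$

Differences of $\sigma$-finite measures are formed by subtracting densities.

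**Theorem 3.2** *If $c$ is regular and $\mu,\nu$ are $\sigma$-finite, then*

$$\mathrm{DP}(c,\mu,\nu)=\inf\{\mathrm{rel}(\pi):\pi\text{ is a partial plan}\}.$$

We prove two lemmas, then Theorem 3.2, and then Theorem 3.1. The first lemma is a standard form of duality for partial transport.

**Lemma 3.3** *Let $c$ be regular, let $\sigma,\tau$ be finite measures on $X,Y$, and let $a,b\ge0$ be bounded Borel functions on $X,Y$. Then*

$$\inf_\rho\Big[\mathrm{cost}(\rho)+\int a\,d(\sigma-\rho_X)+\int b\,d(\tau-\rho_Y)\Big]=\sup_{(u,v)}\Big[\int\min(u,a)\,d\sigma+\int\min(v,b)\,d\tau\Big],$$

*where $\rho$ runs over the partial plans for $\sigma,\tau$ and $(u,v)$ over the dual pairs.*

**Proof:**
The pairs $(f,g)\in L^\infty(\sigma)\times L^\infty(\tau)$ with values in $[0,1]$ form a weak\* compact convex set, and the dual pairs form a convex set. The function

$$\int\big(uf+a(1-f)\big)\,d\sigma+\int\big(vg+b(1-g)\big)\,d\tau$$

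is affine in each pair and continuous in $(f,g)$. Under these conditions the minimax theorem [7] gives $\min_{f,g}\sup_{u,v}=\sup_{u,v}\min_{f,g}$. By regularity for the measures $f\sigma,g\tau$, the first expression is the left side of the lemma. The second is its right side. ■

**Lemma 3.4** *Let $E\subseteq X\times Y$ be Borel, $\sigma$ a finite measure on $X$, and $\tau$ a $\sigma$-finite measure on $Y$. Suppose that for every Borel set $F$ with $\tau(F)<\infty$, $\sigma$-almost every $x$ has some $y\notin F$ with $(x,y)\in E$. Then for every $\delta>0$ there is a partial plan $\rho$ for $\sigma,\tau$ which is concentrated on $E$ and has mass at least $\sigma(X)-\delta$.*

**Proof:**
Suppose not, and take Borel sets $B_n\uparrow Y$ of finite $\tau$-measure. Apply Lemma 3.3 to the bounded cost $1-1_E$, the measures $\sigma$ and $\tau|_{B_n}$, and $a=1$, $b=0$. The left side equals $\sigma(X)-\sup_\rho\rho(E)\ge\delta$.

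Choose a dual pair $(u,v)$ for which the bracket on the right is at least $\delta/2$. Cut off $u$ and $-v$ to the interval $[0,1]$. This gives Borel functions $u_n,w_n$ with values in $[0,1]$ such that

$$u_n(x)\le w_n(y)\ \text{ for }(x,y)\in E,\qquad\int u_n\,d\sigma\ge\frac\delta2+\int_{B_n}w_n\,d\tau. \tag{3.3}$$

These properties persist when $(u_n,w_n)$ is replaced by a convex combination of pairs with indices at least $n$. By weak compactness and Mazur's lemma in $L^2(\sigma)$, we may thus assume that $u_n$ converges $\sigma$-almost everywhere.

Put $u_\infty=\liminf u_n$ and $w_\infty=\liminf w_n$. Then $u_\infty(x)\le w_\infty(y)$ on $E$, and $\int u_\infty\,d\sigma\ge\delta/2$. Fatou's lemma and (3.3) give $\int w_\infty\,d\tau\le\sigma(X)$. Hence $F=\{w_\infty>\theta\}$ has finite $\tau$-measure for every $\theta>0$, and the hypothesis yields $u_\infty\le\theta$ almost everywhere. Letting $\theta\to0$ contradicts $\int u_\infty\,d\sigma\ge\delta/2$. ■

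**Proof of Theorem 3.2:**
Write $D=\mathrm{DP}(c,\mu,\nu)$. Let $(u,v)$ be an integrable dual pair and $\theta>0$. The set $F=\{v<-\theta\}$ has finite measure, and $u(x)\le c(x,y)+\theta$ for $y\notin F$. By (3.2) and $\theta\to0$ we get $u\le\alpha$ almost everywhere. Likewise $v\le\beta$ almost everywhere. So every partial plan satisfies

$$\int u\,d\mu+\int v\,d\nu=\int\big(u(x)+v(y)\big)\,d\pi+\int u\,d(\mu-\pi_X)+\int v\,d(\nu-\pi_Y)\le\mathrm{rel}(\pi).$$

This proves $D\le\inf\mathrm{rel}$. For the reverse inequality assume $D<\infty$.

*Construction of finite subproblems:*
If $(u,v)$ is a dual pair, then $\big(1_{X_n}\min(u,\alpha_n),\,1_{Y_n}\min(v,\beta_n)\big)$ is an integrable dual pair. This follows from (3.1), its mirror image, and $c\ge0$. The value of the new pair is at most $D$. Lemma 3.3 therefore provides a partial plan $\pi^n$ on $X_n\times Y_n$ with

$$\mathrm{cost}(\pi^n)+\int_{X_n}\alpha_n\,d(\mu-\pi^n_X)+\int_{Y_n}\beta_n\,d(\nu-\pi^n_Y)\le D+\frac1n. \tag{3.4}$$

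*Passage to the limit:*
As $c$ is only Borel, we have no control over the cost of a weak limit of plans. We take limits of marginals instead.

Let $K_j$ be the set of pairs $(f,g)\in L^\infty(\mu)\times L^\infty(\nu)$ with values in $[0,1]$ which vanish outside $X_j$ and $Y_j$, respectively. It is compact and metrizable in the weak\* topology. By regularity, $T(f,g)=\mathrm{TP}(c,f\mu,g\nu)$ is a supremum of continuous functions on $K_j$, and hence lower semicontinuous.

Put $X_0=Y_0=\emptyset$. Let $(f^n_j,g^n_j)\in K_j$ be the marginal densities of the restriction of $\pi^n$ to $(X_j\times Y_j)\setminus(X_{j-1}\times Y_{j-1})$. Along a diagonal subsequence, these pairs converge to some $(f_j,g_j)\in K_j$ for every $j$.

Fix $k\le n$. The three sets $X_k\times Y_k$, $X_k\times(Y\setminus Y_k)$, and $(X\setminus X_k)\times Y_k$ are disjoint. On the second we have $c(x,y)\ge\alpha_k(x)$, and on the third $c(x,y)\ge\beta_k(y)$. Also $\alpha_n\ge\alpha_k$ and $\beta_n\ge\beta_k$. So (3.4) implies

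$$\sum_{j\le k}T(f^n_j,g^n_j)+\int_{X_k}\alpha_k\Big(1-\sum_{j\le k}f^n_j\Big)d\mu+\int_{Y_k}\beta_k\Big(1-\sum_{j\le k}g^n_j\Big)d\nu\le D+\frac1n .$$

By lower semicontinuity the same inequality holds for the limits $f_j,g_j$, with right side $D$. The sums $f=\sum_jf_j$ and $g=\sum_jg_j$ are at most 1. Replace the two parentheses by the smaller functions $1-f$ and $1-g$, and let $k\to\infty$. Monotone convergence gives

$$\sum_{j}T(f_j,g_j)+\int\alpha(1-f)\,d\mu+\int\beta(1-g)\,d\nu\le D .$$

Given $\varepsilon>0$, choose for each $j$ a plan for $f_j\mu,g_j\nu$ of cost at most $T(f_j,g_j)+\varepsilon2^{-j}$. The sum of these plans is a partial plan of relaxed cost at most $D+\varepsilon$. ■

**Proof of Theorem 3.1:**
An immune cost is regular by definition, and has no bad staircase by Proposition 2.1.

Conversely, let $c$ be regular without bad staircases, and assume $D=\mathrm{DP}(c,\mu,\nu)<\infty$. We start from a partial plan given by Theorem 3.2 and redirect its reservoir shipments to real sinks. This may displace the former suppliers of these sinks. The absence of bad staircases lets us displace only suppliers that can reach the reservoir almost for free. Put

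$$W_n=(X_n\times Y)\cup(X\times Y_n).$$

*Claim. Let $\pi$ be a partial plan with $\mathrm{rel}(\pi)<\infty$, let $n\ge1$, and let $\delta>0$. Then there is a partial plan $\pi'$ with*

$$\pi'\ge\pi\text{ on }W_n,\qquad(\mu-\pi'_X)(X_n)\le\delta,\qquad\mathrm{rel}(\pi')\le\mathrm{rel}(\pi)+\delta. \tag{3.5}$$

*Construction of the available demand:*
Let $\sigma$ be the restriction of $\mu-\pi_X$ to $X_n$. It is finite, and $\int\alpha\,d\sigma<\infty$. Fix $\eta>0$ with $2\eta\,\sigma(X)\le\delta$. Let

$$G=\{x\notin X_n:\alpha(x)\le\eta\},$$

and let $\gamma$ be the restriction of $\pi$ to $G\times(Y\setminus Y_n)$. These are the shipments that we are prepared to cancel. The demand available for redirection is

$$\tau=(\nu-\pi_Y)|_{Y\setminus Y_n}+\gamma_Y\ \le\ \nu .$$

Let $N$ be the Borel set on which a fixed version of $d\tau/d\nu$ is smaller than $\frac12$.

*Use of the staircase condition:*
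For $k\ge1$ consider the analytic set

$$P_k=\{y:\text{ there is an }x\text{ with }\alpha(x)>\eta\text{ and }c(x,y)<1/k\}.$$

Let $S$ be a Borel subset of $N\setminus(Y_n\cup P_k)$. Every $(x,y)\in(X\setminus G)\times S$ has $x\in X_n$ or $c(x,y)\ge1/k$. Therefore

$$\nu(S)\le2(\nu-\tau)(S)=2\pi\big((X\setminus G)\times S\big)\le2\mu(X_n)+2k\,\mathrm{cost}(\pi).$$

So $N\setminus P_k$ has finite $\nu$-measure. Choose a Borel set $F_k$ of finite $\nu$-measure which contains $Y_k$ and $N\setminus P_k$. We assert that

$$\sup_k\ \inf_{y\in N\setminus F_k}c(x_0,y)=\infty\qquad\text{for every }x_0\in X. \tag{3.6}$$

Otherwise there are points $y_k\in N\setminus F_k$ with $\sup_kc(x_0,y_k)<\infty$. Since $y_k\in P_k$, there are points $x_k$ with $\alpha(x_k)>\eta$ and $c(x_k,y_k)<1/k$. Since $y_l\notin Y_l$, inequality (3.1) gives, for each fixed $k$,

$$c(x_k,y_l)\ge\alpha_l(x_k)>\eta\qquad\text{for all sufficiently large }l .$$

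A subsequence of the pairs $(x_k,y_k)$ thus forms a bad staircase with $x_0$. This contradiction proves (3.6).

*Construction of the new shipments:*
We check the hypothesis of Lemma 3.4 for $\sigma$, $\tau$, and

$$E=\{(x,y):c(x,y)<\alpha(x)+\eta\}.$$

Let $\tau(F)<\infty$. Then $\nu(F\setminus N)\le2\tau(F)<\infty$, so (3.2) applies to each of the countably many sets $(F\setminus N)\cup F_k$. Hence $\sigma$-almost every $x$ has $\alpha(x)<\infty$ and has, for every $k$, a point $y\notin(F\setminus N)\cup F_k$ with $(x,y)\in E$.

For such an $x$, use (3.6) to choose $k$ with $c(x,\cdot)>\alpha(x)+\eta$ throughout $N\setminus F_k$. The corresponding $y$ lies outside $N$, and therefore outside $F$, as required.

Lemma 3.4 gives a measure $\rho$ on $E$ of mass at least $\sigma(X)-\delta$, with $\rho_X\le\sigma$ and $\rho_Y=h\tau$ for some Borel function $0\le h\le1$. Define

$$\pi'=\pi-h(y)\,\gamma+\rho .$$

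This is a non-negative measure, and $\pi'\ge\pi$ on $W_n$ because $\gamma(W_n)=0$. Its second marginal is $\pi_Y+h\,(\nu-\pi_Y)|_{Y\setminus Y_n}$, which lies between $\pi_Y$ and $\nu$. Its first marginal is $\pi_X+\rho_X\le\mu$ on $X_n$, and at most $\pi_X$ elsewhere. So $\pi'$ is a partial plan with the first two properties in (3.5).

For the third property, the $\beta$-term of the relaxed cost does not increase. Adding $\rho$ changes the other two terms by

$$\int c\,d\rho-\int\alpha\,d\rho_X\le\eta\,\sigma(X).$$

The cancelled measure $h\gamma$ has mass at most $\int h\,d\tau\le\sigma(X)$, and its sources lie in $G$. Cancelling it adds at most another $\eta\,\sigma(X)$. This proves the Claim. By symmetry, the Claim also holds with $X$ and $Y$ exchanged.

*Construction of a full plan:*
Let $\varepsilon>0$. By Theorem 3.2 there is a partial plan $\pi^0$ with $\mathrm{rel}(\pi^0)\le D+\varepsilon$. Obtain $\pi^n$ from $\pi^{n-1}$ by applying first the Claim and then its mirror image, both with index $n$ and $\delta=\varepsilon2^{-n}$. Then $\mathrm{cost}(\pi^n)\le D+3\varepsilon$. The unused supply in $X_n$ and the unmet demand in $Y_n$ are each at most $\varepsilon2^{-n}$.

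On $W_k$ the measures $\pi^n$, $n\ge k$, increase. Their limits are consistent and define a measure $\pi^\infty$ on $\bigcup_kW_k=X\times Y$. For a Borel set $A\subseteq X_k$ we have

$$\pi^\infty(A\times Y)=\lim_n\pi^n(A\times Y)=\mu(A),$$

and similarly for the second marginal. So $\pi^\infty$ is a plan. By monotone convergence its cost on each $W_k$ is at most $D+3\varepsilon$. Hence $\mathrm{TP}(c,\mu,\nu)\le D+3\varepsilon$ for every $\varepsilon>0$. ■

### 3.2 Finite Total Supply

For finite-valued costs, Theorem 1.1 was quoted under the assumption that some plan has finite cost. Regularity also covers the case $\mathrm{TP}=\infty$, so we remove this assumption.

**Theorem 3.5** *Every Borel cost $c:X\times Y\to[0,\infty)$ is regular.*

**Proof:**
Let $\mu,\nu$ be probability measures with $D=\mathrm{DP}(c,\mu,\nu)<\infty$. We construct splittings $\mu=\mu'+\mu''$ and $\nu=\nu'+\nu''$, in which $\mu'$ and $\nu'$ have a common mass $s\ge\frac34$, such that

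$$\mathrm{DP}(c,\mu',\nu')+\mathrm{DP}(c,\mu'',\nu'')\le D,\qquad\mathrm{TP}(c,\mu',\nu')<\infty. \tag{3.7}$$

This suffices. Repeating the construction on the rescaled remainder splits $(\mu,\nu)$ into countably many pairs whose dual values sum to at most $D$. Theorem 1.1 applies to each pair, and adding nearly optimal plans gives $\mathrm{TP}(c,\mu,\nu)\le D$.

Choose $M$ so large that the sets

$$A=\{x:\nu\{y:c(x,y)>M\}\le\tfrac18\},\qquad B=\{y:\mu\{x:c(x,y)>M\}\le\tfrac18\}$$

both have measure at least $\frac78$. Bounded costs are regular, so there are plans $\pi^n$ with $\int\min(c,n)\,d\pi^n\le D+1/n$. Along a subsequence, the marginal densities of $\pi^n|_{A\times B}$ converge weak\*. Let $\mu',\nu'$ be the limit measures. Their common mass $s$ is at least $\frac34$.

Any two dual pairs for $c$ are dual pairs for $\min(c,n)$ when $n$ is large. Integrate one against $\pi^n$ over $A\times B$, integrate the other over the complement, and pass to the limit. This gives the first inequality in (3.7).

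For the second we use a max-flow min-cut argument (cf. Kellerer [12]). Put $E=\{c\le M\}$. All Borel sets $U\subseteq A$ and $V\subseteq B$ satisfy

$$\mu'(U)+\nu'(V)-s\le4\,(\mu'\otimes\nu')\big(E\cap(U\times V)\big).$$

Indeed, if the left side is positive, we may assume by symmetry that $\nu'(V)\ge s/2\ge\frac38$. The right side is then at least $4(\frac38-\frac18)\mu'(U)=\mu'(U)$.

For $u\in L^2(\mu')$ and $v\in L^2(\nu')$, insert $U=A\cap\{u>t\}$ and $V=B\cap\{v>-t\}$, and integrate over $t\in\mathbb R$. The result is

$$\int u\,d\mu'+\int v\,d\nu'\le4\int_E\big(u(x)+v(y)\big)^+\,d(\mu'\otimes\nu').$$

The marginal densities of the measures $h\cdot(\mu'\otimes\nu')$ with $0\le h\le4\cdot1_E$ form a weakly compact convex subset of $L^2(\mu')\times L^2(\nu')$. The last inequality says that no continuous linear functional separates $(1,1)$ from this set. So one of these measures is a plan for $\mu',\nu'$, and its cost is at most $M$. ■

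### 3.3 Metric Costs and Prescribed Supports

**Corollary 3.6**

*(a) Let $X=Y$ be a complete separable metric space and $q>0$. The cost $\mathrm{dist}(x,y)^q$ is immune against duality gaps if and only if every closed bounded subset of $X$ is compact.*

*(b) Every continuous finite-valued cost on a product of compact metric spaces is immune against duality gaps. So is the cost $h(x-y)$ on $\mathbb R^m$, if $h:\mathbb R^m\to[0,\infty)$ is continuous and tends to infinity at infinity.*

**Proof:**
All these costs are regular.

In (a), the points $y_k$ of a bad staircase are bounded. From some index on, their mutual distances are bounded away from 0. Conversely, a sequence with these two properties gives a bad staircase with $x_k=y_k$. Such a sequence exists exactly when some bounded set is not totally bounded. By completeness, this means that some closed bounded set is not compact.

In (b), the pairs $(x_k,y_k)$ of a bad staircase would lie in a compact set. Along a convergent subsequence, $c(x_k,y_l)$ would tend to $\lim c(x_k,y_k)=0$, contrary to (1.1). ■

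In particular, duality for $|x-y|^q$ on $\mathbb R^m$ holds for all $\sigma$-finite measures, without local finiteness or moment conditions.

Next let $R\subseteq X\times Y$ be closed. *Hall's condition* requires $\mu(A)\le\nu(B)$ for all Borel sets such that $B$ contains every $R$-neighbour of a point of $A$, together with the mirror image of this requirement. For probability measures it guarantees a plan concentrated on $R$, by Strassen's theorem [15]. Let $c_R$ be 0 on $R$ and $\infty$ elsewhere.

**Corollary 3.7** *Let $R$ be closed. Hall's condition implies the existence of a plan concentrated on $R$, for all $\sigma$-finite $\mu,\nu$, if and only if $c_R$ contains no bad staircase.*

**Proof:**
Assume Hall's condition, and let $(u,v)$ be an integrable dual pair for $c_R$. For $t>0$ we have $\mu\{u>t\}\le\nu\{v<-t\}$, so $\int u^+d\mu\le\int v^-d\nu$. Likewise $\int v^+d\nu\le\int u^-d\mu$. Hence $\mathrm{DP}=0$.

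If the condition fails, say $\mu(A)>\nu(B)$, we may shrink $A$ so that also $\mu(A)<\infty$. The dual pairs $(t1_A,-t1_B)$, $t>0$, then give $\mathrm{DP}=\infty$.

Thus Hall's condition is equivalent to $\mathrm{DP}<\infty$, while a plan on $R$ exists exactly when $\mathrm{TP}<\infty$. Since $c_R$ is lower semicontinuous, Theorem 3.1 and Proposition 2.1 apply. ■

### 3.4 Duality Gaps and the "More for Less"-Paradox

By Theorem 3.2, a duality gap can always be converted into a saving.

**Corollary 3.8** *Let $c$ be regular, let $\mu,\nu$ be $\sigma$-finite, and let $\varepsilon>0$. There are $\sigma$-finite measures $\mu'\ge\mu$ and $\nu'\ge\nu$ with*

$$\mathrm{TP}(c,\mu',\nu')\le\mathrm{DP}(c,\mu,\nu)+\varepsilon .$$

**Proof:**
We may assume $\mathrm{DP}<\infty$. Take a partial plan $\pi$ with $\mathrm{rel}(\pi)\le\mathrm{DP}+\varepsilon/2$, and let $\sigma_n$ be its unused supply in $X_n\setminus X_{n-1}$.

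A Borel subset of $X\times Y$ has a universally measurable selection on its projection (Jankov and von Neumann, see [11]). By (3.2) we can therefore ship $\sigma_n$ into $Y\setminus Y_n$, disregarding the demands, at cost at most $\int\alpha\,d\sigma_n+\varepsilon2^{-n-2}$. Treat the unmet demand symmetrically, and add all these shipments to $\pi$.

The total cost is at most $\mathrm{DP}+\varepsilon$, and the new marginals dominate $\mu$ and $\nu$. The excess delivered to $Y_n$ comes only from $\sigma_1,\dots,\sigma_{n-1}$ and is finite. The same argument applies to $X_n$, so both marginals are $\sigma$-finite. ■

Finally, duality extends Theorem 3.1 of [3] from countable matrices to Borel costs.

**Corollary 3.9** *Let $c$ be a finite-valued Borel cost without bad quadruples. Then $c$ is immune against duality gaps. Moreover, for $\sigma$-finite measures $\mu\le\mu'$ and $\nu\le\nu'$ with $\mu(X)=\nu(Y)$,*

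$$\mathrm{TP}(c,\mu,\nu)\le\mathrm{TP}(c,\mu',\nu').$$

**Proof:**
The inequality $c(x_k,y_l)\le c(x_k,y_k)+c(x_l,y_l)$ excludes bad staircases. Theorems 3.1 and 3.5 give the first assertion.

Let $\pi'$ be a plan of finite cost for $\mu',\nu'$. Following [3], put $\varphi(x)=\inf_yc(x,y)$ and $\psi(y)=\inf_xc(x,y)$, so that

$$\max\big(\varphi(x),\psi(y)\big)\le c(x,y)\le\varphi(x)+\psi(y).$$

Both functions are universally measurable. They are integrable because $\mathrm{cost}(\pi')<\infty$.

Let $(u,v)$ be an integrable dual pair for $\mu,\nu$. The numbers $s=\sup(u-\varphi)$ and $t=\sup(v-\psi)$ satisfy $s+t\le0$. If the common total mass is finite, replace $(u,v)$ by $(u-s,v+s)$, which has the same value. If it is infinite, integrability forces $s,t\ge0$, and so $s=t=0$.

In both cases we now have $u\le\varphi$ and $v\le\psi$. Hence $(u^+,v^+)$ is a dual pair, and

$$\int u\,d\mu+\int v\,d\nu\le\int u^+d\mu'+\int v^+d\nu'\le\mathrm{cost}(\pi').$$

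Thus $\mathrm{TP}(c,\mu,\nu)=\mathrm{DP}(c,\mu,\nu)\le\mathrm{cost}(\pi')$. ■

## 4 Concluding Remarks

- For the immune costs of Corollary 3.6(a) the reservoir can be located. Let $S$ be the closed set of points all of whose neighbourhoods have infinite $\nu$-measure. Compact sets disjoint from $S$ have finite measure, and no set of finite measure contains a neighbourhood of a point of $S$. Hence $\alpha(x)=\mathrm{dist}(x,S)^q$ almost everywhere. A reservoir of the kind postulated in [8] and [9] thus arises from the measures themselves.

- The weaker quadruple condition $c(x,y)\le\lambda\big(c(x,y')+c(x',y)\big)$, mentioned at the end of [3], excludes bad staircases for every real $\lambda>0$. Regular costs which satisfy it are therefore immune against duality gaps.

- Theorem 3.1 concerns equality in $[0,\infty]$. If duality is required only for instances with $\mathrm{TP}<\infty$, the staircase condition remains sufficient for regular costs, but it is no longer necessary. For the first example of Section 2, finite cost forces $\mathrm{TP}=\sum_i(\mu\{i\}-\nu\{i\})^+$, and the dual pairs $(1_A,-1_A)$ with finite $A$ approach this value. The second example does have a gap at finite cost. We leave the classification for this restricted class of instances open.

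- When $c_R$ contains a bad staircase, Hall's condition has to be strengthened. For countable marriage problems this is done by the transfinite criteria of Nash-Williams and Wojciechowski, see [16].
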